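# A SHARP LOWER BOUND ON OPTIMAL INVESTMENT WITH BORROWING CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Vila and Zariphopoulou showed that an infinitely lived agent with constant relative risk aversion and a linear borrowing limit never holds more stock than the myopic amount, which is Merton's demand truncated at the limit. We determine how much less he can hold. With constant market coefficients, a non-negative interest rate and a finite unconstrained value, the optimal investment is at least 0.7169… times the myopic amount. This constant is defined through the normal hazard rate, and no larger one is valid for all preference parameters. We also find the exact lower envelope of the optimal policies. Given the usual smoothness of the value function, the same constant applies to non-decreasing concave limits and to utilities with relative risk aversion at most $A$, when the myopic amount is computed with risk aversion $A$.

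## I. INTRODUCTION

This paper measures how far the prospect of a borrowing constraint can depress investment before the constraint is met. We work in the model of Vila and Zariphopoulou (1994), hereafter VZ. An agent with constant relative risk aversion (CRRA) $A$ may hold at most $\bar X(W)=k(W+\bar L)$ in a stock when his wealth is $W$. Without the limit he would hold $MW$, where $M=\mu/(A\sigma^2)$ (Merton (1971)). Proposition 4.3 of VZ states that his optimal holding satisfies

$$X^*(W)\le X^m(W):=\min\{MW,\bar X(W)\},$$

with strict inequality at low wealth when $M>k$ and $\bar L>0$. In the other direction, their Proposition 4.4 gives $X^*(W)>kW$ under a parameter restriction. This guarantees only the fraction $k/M$ of the myopic amount $X^m$, and $k/M$ can be arbitrarily small.

Related work has concentrated on regularity and on the shape of the constrained region. Grossman and Vila (1992) study utility of terminal wealth. Zariphopoulou (1994) proves smoothness of the value function for concave limits. For a constant limit, Tian and Zhu (2020, 2022) show that the constraint binds above a single threshold, characterized implicitly by smooth fit. Tian, Tian, Zhou and Zhu (2025) extend such results to Epstein–Zin preferences. To our knowledge, no parameter-free bound on the departure from the myopic rule has been given.

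Our main result is that, whenever Merton's problem has a finite value,

$$X^*(W)\ge\kappa_1X^m(W),\qquad \kappa_1=0.7169\ldots$$

The agent also invests up to the limit as soon as $MW\ge y_1\bar X(W)$, where $y_1=1.5189\ldots$ Both constants are best possible as preferences vary, even with the market and the limit held fixed. We obtain them from a lower envelope for the whole policy, which depends on one characteristic root $\omega$ and is sharp for each value of that root. For $A\ge2$ it puts the optimal investment within 13 percent of the myopic amount.

The constant $\kappa_1$ remains valid for non-decreasing concave limits and for utilities with relative risk aversion at most $A$, provided the value function is smooth. The benchmark must then be computed with the bound $A$. We show by example that no positive constant works if it is replaced by the agent's own unconstrained demand.

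The proof uses the differential equation for the risk tolerance of the value function. Such equations go back to Black (1988) and He and Huang (1994), and Xia (2011) used them for comparison theorems in unconstrained markets. Where the constraint is slack, our envelope is one of the explicit solutions of Karatzas et al. (1986) and VZ (Appendix C). The difficulty lies where the constraint binds, since no closed form is known there. The new ingredient is an explicit barrier for that region, built from the normal hazard rate.

Section II gives the model and the theorems. Section III proves the lower bound, and Section IV proves that it is sharp. Section V contains the example, Section VI applies the bound to the growth problem of VZ, and Section VII concludes.

## II. THE MODEL

### 2.1. The Consumption-Portfolio Problem

The interest rate is $r\ge0$. The stock has excess return $\mu>0$ and volatility $\sigma>0$, and we put $\gamma=\mu^2/(2\sigma^2)$. With $B_t$ a Brownian motion, wealth follows

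$$dW_t=(rW_t+\mu X_t-C_t)\,dt+\sigma X_t\,dB_t .$$

The agent chooses progressively measurable $C_t\ge0$ and $X_t\le\bar X(W_t)$ that keep $W_t\ge0$. The value function $J(W)$ is the supremum of $E\int_0^\infty e^{-\beta t}u(C_t)\,dt$, where $\beta>0$. We make four standing assumptions.

**(S1)** The utility $u$ is $C^3$, with $u'>0$, $u''<0$, $u'(0+)=\infty$ and $u'(\infty)=0$. For a constant $A>0$, we have $-Cu''(C)/u'(C)\le A$ for all $C>0$.

**(S2)** The limit $\bar X:[0,\infty)\to[0,\infty)$ is non-decreasing, concave, Lipschitz, and positive on $(0,\infty)$.

**(S3)** $\lambda(A):=\frac1A\left[\beta-(1-A)\left(r+\frac\gamma A\right)\right]>0$.

**(S4)** On $(0,\infty)$, $J$ is a strictly increasing, strictly concave $C^2$ solution of

$$\beta J=\max_{X\le\bar X(W)}\left[\tfrac12\sigma^2X^2J''+\mu XJ'\right]+\tilde u(J')+rWJ', \tag{2.1}$$

where $\tilde u(q)=\max_{C>0}[u(C)-qC]$.

Condition (S3) is automatic for $A\ge1$. For CRRA utility it says that Merton's value is finite, and it is assumption (4.2a) of VZ.

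Condition (S4) is the conclusion of the known regularity theory. VZ (Lemma 2.2, Theorems 2.1 and 2.2) establish it for $\bar X=k(W+\bar L)$ when the unconstrained value is finite. They also show that the optimal policies are

$$C^*=(u')^{-1}(J'),\qquad X^*=\min\left\{-\frac{\mu J'}{\sigma^2J''},\ \bar X\right\}. \tag{2.2}$$

For concave limits, see Zariphopoulou (1994). Throughout, $C^*$ and $X^*$ denote the functions (2.2).

Let $\omega>0$ and $-b\le0$ be the roots of

$$t^2-\frac A\gamma(\beta+\gamma-r)\,t-\frac{A^2r}{\gamma}=0. \tag{2.3}$$

These are the roots $\omega^\pm$ of VZ. Evaluating the polynomial at $t=1$ gives

$$(\omega-1)(1+b)=A^2\lambda(A)/\gamma, \tag{2.4}$$

so (S3) means $\omega>1$. At $t=A$ the polynomial equals $-A^2\beta/\gamma$, so $\omega>A$ as well.

### 2.2. The Envelope

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The hazard rate and the mean excess function are

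$$h(x)=\frac{\varphi(x)}{1-\Phi(x)},\qquad m(x)=h(x)-x .$$

For $\omega\ge1$, define $x_\omega$ and $y_\omega$ by

$$m(x_\omega)=\frac1{\sqrt\omega},\qquad y_\omega=\frac2\omega+\frac{x_\omega}{\sqrt\omega}.$$

***Lemma 2.1:*** *(i) We have $h'=hm$ and $m'=hm-1<0$. The function $m$ decreases from $+\infty$ to $0$, and $hm\to1$ as $x\to\infty$.*

*(ii) The number $y_\omega$ is continuous and decreasing in $\omega$, and*

$$1<y_\omega<1+\frac{2}{\omega(\omega+1)}\le1+\frac1\omega .$$

*Proof:* See Appendix A. ■

Put $p(\eta)=1+\omega-\omega\eta$, and note that

$$1-\eta\,p(\eta)=(\eta-1)(\omega\eta-1). \tag{2.5}$$

For $1<\eta\le y_\omega$, let

$$f(\eta)=\frac{p(\eta)}{(\eta-1)(\omega\eta-1)}>0,\qquad G(\eta)=\exp\left(-\int_\eta^{y_\omega}f(t)\,dt\right).$$

The function $G$ increases from $0$ to $1$. Extend it by $0$ for $\eta\le1$ and by $1$ for $\eta\ge y_\omega$. The *envelope* $\Psi_\omega:(0,\infty)\to(0,1]$ and the constant $\kappa_\omega$ are defined by

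$$\Psi_\omega\big(\eta G(\eta)\big)=G(\eta)\quad(\eta>1),\qquad\kappa_\omega=\Psi_\omega(1).$$

***Lemma 2.2:*** *(i) $\Psi_\omega$ is non-decreasing and equals $1$ on $[y_\omega,\infty)$. The ratio $\Psi_\omega(\xi)/\xi$ is decreasing, and $1/y_\omega<\kappa_\omega<1$.*

*(ii) On $(0,y_\omega]$, $\Psi_\omega'(\xi)=p\big(\xi/\Psi_\omega(\xi)\big)$.*

*(iii) For $\xi,\psi>0$, we have $\psi\ge G(\xi/\psi)$ if and only if $\psi\ge\Psi_\omega(\xi)$.*

*(iv) $\Psi_\omega(\xi)$ is continuous and non-decreasing in $\omega\ge1$.*

*Proof:* See Appendix A. ■

The integral defining $G$ is elementary. For $\omega>1$ it gives

$$\frac{1-\kappa_\omega}{y_\omega-1}=\left(\frac{\omega-\kappa_\omega}{\omega y_\omega-1}\right)^{\omega}.$$

For $\omega=1$ it gives $\kappa_1=1-1/v$, where $v>1$ solves

$$v-\log v=\frac{y_1}{y_1-1}+\log(y_1-1).$$

Some rounded values follow.

| $\omega$ | 1 | 2 | 3 | 5 |
|---|---|---|---|---|
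| $y_\omega$ | 1.519 | 1.191 | 1.103 | 1.046 |
| $\kappa_\omega$ | 0.717 | 0.873 | 0.925 | 0.964 |

### 2.3. The Main Results

Recall that $M=\mu/(A\sigma^2)$ and $X^m=\min\{MW,\bar X\}$.

***Theorem 2.1:*** *Assume (S1)–(S4), and let $W>0$.*

*(i) $X^*(W)\ge\kappa_\omega X^m(W)\ge\kappa_1X^m(W)$.*

*(ii) If $\bar X$ is affine, then*

$$X^*(W)\ge\bar X(W)\,\Psi_\omega\!\left(\frac{MW}{\bar X(W)}\right).$$

*In particular, $X^*(W)=\bar X(W)$ whenever $MW\ge y_\omega\bar X(W)$.*

The next theorem shows that the envelope cannot be raised at any point.

***Theorem 2.2:*** *Fix $r\ge0$, $\omega>1$ and positive $\mu,\sigma,k,\bar L$, and let $\bar X=k(W+\bar L)$. For small $A>0$, consider the agent with*

$$u(C)=\frac{C^{1-A}}{1-A},\qquad\beta=r-\gamma+\frac{\gamma\omega}{A}-\frac{Ar}{\omega}.$$

*Then (S1)–(S4) hold, and $\omega$ is the positive root of (2.3). Let $W^*$ be the lowest wealth at which $X^*=\bar X$. For $\xi>0$, let $W_\xi$ solve $MW_\xi=\xi\bar X(W_\xi)$. As $A\to0$,*

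$$\frac{MW^*}{\bar X(W^*)}\to y_\omega\qquad\text{and}\qquad\frac{X^*(W_\xi)}{\bar X(W_\xi)}\to\Psi_\omega(\xi).$$

Taking $\xi=1$ and then letting $\omega\downarrow1$ gives the following.

***Corollary 2.1:*** *Fix the market and the limit $k(W+\bar L)$, with $k,\bar L>0$. The infimum of $X^*(W)/X^m(W)$, over all $W>0$ and all CRRA preferences $(A,\beta)$ satisfying (S3), equals $\kappa_1$. The least $y$ such that $MW\ge y\bar X(W)$ implies $X^*(W)=\bar X(W)$ for all these agents is $y_1$.*

## III. PROOF OF THE LOWER BOUND

The argument has two parts. We first show that risk tolerance cannot be both low and slowly growing at a point where the constraint is slack. If it were, it would be trapped below a barrier and would eventually become negative. We then integrate a differential inequality from a given wealth level up to the next point at which the constraint binds.

### 3.1. The Equation for Risk Tolerance

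Define

$$s=-\frac{AJ'}{J''},\qquad z=\frac{\bar X}{M},\qquad c=\frac{A^2}{\gamma}C^*,\qquad\rho=\min\left\{1,\frac zs\right\}.$$

Thus $X^*=M\min\{s,z\}$ and $X^m=M\min\{W,z\}$. The *unconstrained domain* is $U=\{W>0:s(W)<z(W)\}$.

***Lemma 3.1:*** *We have $J''<0$ on $(0,\infty)$. The function $s$ is positive, locally Lipschitz, and has one-sided derivatives everywhere. It is $C^1$ on $U$, and on $(0,\infty)$ if $z$ is affine. For derivatives from either side,*

$$\rho^2s'+2(1-\rho)z'+A(1-\rho)^2=P:=\omega-b+\frac{\omega bW-c}{s}. \tag{3.1}$$

*The function $c$ is positive and $C^1$, and*

$$c'\ge c/s, \tag{3.2}$$

*with equality if $u$ has constant relative risk aversion $A$.*

*Proof:* See Appendix B. ■

Since $z'\ge0$, equation (3.1) implies

$$s'\le P/\rho^2\ \text{ everywhere},\qquad s'=P\ \text{ where }s\le z. \tag{3.3}$$

We also introduce

$$D=(1+b)(\omega W-s)-c,\qquad V=W-\frac{D^+}{\omega},\qquad\eta=\frac Vs,$$

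where $D^+=\max\{D,0\}$. Substitution gives

$$P=1+\omega-\frac{\omega W-D}{s}\le p(\eta),\quad\text{with equality where }D\ge0. \tag{3.4}$$

All these relations are unchanged if $W,s,z,c$ are divided by the same positive constant.

### 3.2. The Barrier

For $\tau\ge0$, let

$$H(\tau)=\sqrt\omega\,h(x_\omega+\sqrt\omega\,\tau),\qquad R(\tau)=\sqrt\omega\,m(x_\omega+\sqrt\omega\,\tau).$$

By Lemma 2.1,

$$H'=HR,\qquad R'=HR-\omega<0,\qquad H-R=\omega(y_\omega+\tau)-2. \tag{3.5}$$

Moreover $R(0)=1$ and $H(0)=\omega y_\omega-1$. As $\tau\to\infty$, we have $R\to0$, $H\to\infty$ and $HR\to\omega$.

***Lemma 3.2:*** *$\eta\le y_\omega$ on $U$.*

*Proof:* Suppose that $\eta(W_0)>y_\omega$ for some $W_0\in U$. Rescale so that $s(W_0)=1$, and evaluate $H$ and $R$ at $\tau=W-W_0$. Since $W_0\ge V(W_0)>y_\omega$, the number $d=\omega(W_0-y_\omega)$ is positive. By (3.5),

$$\omega W=H-R+2+d. \tag{3.6}$$

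Define $\varepsilon$ by $c(W_0)=(1+b+\varepsilon)H(0)+bd$. Then (3.1) and (3.6) give $P(W_0)=\omega-(1+\varepsilon)H(0)$. On the other hand, (3.4) gives $P(W_0)<p(y_\omega)=\omega-H(0)$. Hence $\varepsilon>0$.

Let $W\ge W_0$ be such that $s\le1/R$ on $[W_0,W]$. By (3.2) and (3.5), $c/H$ is non-decreasing on this interval. Since $H$ increases, $c\ge(1+b+\varepsilon)H+bd$ there. By (3.6), this becomes

$$c-\omega bW\ge(1+\varepsilon)H-b(2-R). \tag{3.7}$$

If in addition $s=1/R$ at $W$, then at that point

$$
\begin{aligned}
P&\le\omega-b-R\big[(1+\varepsilon)H-b(2-R)\big]\\
&=-R'-\varepsilon HR-b(1-R)^2<-R'.
\end{aligned}\tag{3.8}
$$

Since $z(W)\ge z(W_0)>1$ and $R\le1$, we also have $\rho=\min\{1,zR\}\ge R$. As $-R'>0$, (3.3) gives

$$s'<-R'/\rho^2\le-R'/R^2=(1/R)'\qquad\text{at }W.$$

Applied to the right derivative at $W_0$, this shows that $s<1/R$ immediately to the right of $W_0$. Applied to the left derivative at a first later point of contact, it gives a contradiction. Thus $s<1/R$ on $(W_0,\infty)$, and (3.7) holds on that whole interval.

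For large $W$ the right side of (3.7) is positive. Since $1/s>R$, the first inequality in (3.8) therefore holds for all large $W$. Its right side tends to $-b-\varepsilon\omega$. By (3.3) and $\rho\le1$, we get $s'\le-\varepsilon\omega/2$ for large $W$. This contradicts $s>0$. ■

### 3.3. The Unconstrained Domain

We do not assume that $U$ is connected. Let $(W_l,W_r)$ be one of its components, with $0\le W_l<W_r\le\infty$.

***Lemma 3.3:*** *On $(W_l,W_r)$, the function $D^+$ is non-increasing and $V'\ge1$ almost everywhere. One of the following holds.*

*(a) $D\le0$, and hence $V=W$, on the component.*

*(b) $W_l>0$, $D(W_l)>0$, $\eta(W_l)>1$, and $V\ge z$ on the component.*

*Proof:* On $U$, relations (3.2)–(3.4) give

$$D'\le(1+b)(\omega-P)-\frac cs=-\frac{bD}{s}. \tag{3.9}$$

This proves the first assertion. If $W_l=0$, then (a) follows from $D^+\le(1+b)\omega W$. If $W_l>0$ and $D(W_l)\le0$, then (a) holds again.

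Suppose now that $W_l>0$ and $D(W_l)>0$. Put $t=s(W_l)/W_l=z(W_l)/W_l$. Since $D$ and $c$ are positive at $W_l$, we have $t<\omega$. Taking right derivatives at $W_l$,

$$1+\omega-\frac\omega t<P=s'\le z'\le t .$$

Here the first inequality comes from (3.4). The second holds because $s<z$ to the right of $W_l$. The third follows from the concavity of $z$ and $z(0)\ge0$.

Therefore $(t-1)(t-\omega)>0$, which forces $t<1$. It follows that $p(\eta(W_l))=P(W_l)<1$, so $\eta(W_l)>1$ and $V(W_l)>z(W_l)$. Beyond $W_l$ we have $z'\le t<1$, while $V'\ge1$ on the component. This proves (b). ■

In both cases, $V\ge\min\{W,z\}>0$ on $U$.

***Lemma 3.4:*** *Let $W_0\in(W_l,W_r)$. If $\eta(W_0)>1$, then $\eta$ is increasing on $[W_0,W_r)$ and $W_r<\infty$. Whatever the value of $\eta(W_0)$,*

$$\frac{s(W_0)}{z(W_0)}\ge\Psi_\omega\!\left(\frac{V(W_0)}{z(W_0)}\right). \tag{3.10}$$

*Proof:* By Lemma 2.2(iii), inequality (3.10) is equivalent to $s/z\ge G(\eta)$ at $W_0$. This is trivial if $\eta(W_0)\le1$, so assume $\eta(W_0)>1$.

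The function $\eta$ is locally Lipschitz. By Lemma 3.3, (3.4) and (2.5), almost everywhere on the component

$$s\eta'=V'-\eta P\ge1-\eta\,p(\eta)=(\eta-1)(\omega\eta-1).$$

Thus $\eta$ increases on $[W_0,W_r)$. By Lemma 3.2 it stays in $(1,y_\omega]$, where $f>0$. Consequently

$$(\log s)'\le\frac{p(\eta)}{s}\le f(\eta)\eta'=\big(\log G(\eta)\big)' .$$

Since $G\le1$, we obtain $s\le s(W_0)/G(\eta(W_0))$ on $[W_0,W_r)$. Then $V\le y_\omega s$ is bounded there, and $V'\ge1$ forces $W_r<\infty$. Finally,

$$z(W_0)\le z(W_r)=s(W_r)\le\frac{s(W_0)}{G(\eta(W_0))}.\qquad■$$

*Proof of Theorem 2.1:* Outside $U$ we have $X^*=\bar X$, and both parts are clear. Let $W_0$ belong to a component $(W_l,W_r)$ of $U$.

(i) Put $\xi=\min\{W_0/z(W_0),1\}$. Since $V\ge\min\{W,z\}$, inequality (3.10) and Lemma 2.2(i) give

$$\frac{s(W_0)}{z(W_0)}\ge\Psi_\omega(\xi)\ge\kappa_\omega\xi .$$

This says that $X^*\ge\kappa_\omega X^m$ at $W_0$. Lemma 2.2(iv) gives $\kappa_\omega\ge\kappa_1$.

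(ii) If $D(W_0)\le0$, the claim is (3.10). Otherwise case (b) of Lemma 3.3 holds. The part of the component on which $D>0$ is then an interval $(W_l,W_1)$ containing $W_0$. Since $\eta(W_l)>1$, Lemma 3.4 shows that $\eta$ increases on the component and that $W_r<\infty$. On $(W_l,W_1)$ we have $s'=p(\eta)$, so $s$ is concave there.

If $W_1=W_r$, then $s-z$ would be concave, zero at both endpoints and negative between them, which is impossible. Hence $W_1\in U$ and $D(W_1)=0$.

Put $\psi=s(W_1)/z(W_1)<1$. The function $s-\psi z$ is concave on $[W_l,W_1]$ and non-negative at both endpoints. Using (3.10) at $W_1$, and the fact that $W/z(W)$ is non-decreasing, we conclude that

$$\frac{s(W_0)}{z(W_0)}\ge\psi\ge\Psi_\omega\!\left(\frac{W_1}{z(W_1)}\right)\ge\Psi_\omega\!\left(\frac{W_0}{z(W_0)}\right).\qquad■$$

*Remark 3.1:* For CRRA utility, the explicit formulas in Appendix C of VZ show that $s'=p(W/s)\ge0$ on the lowest component of $U$. A weaker bound, with $1+1/\omega$ in place of $y_\omega$, can be extracted from this on that component. The sharp value requires information from the constrained region, which Lemma 3.2 supplies.

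## IV. THE CONSTANT RELATIVE RISK AVERSION CASE

We now show that the barrier becomes exact as $A\to0$ with $\omega$ fixed. Lemma 3.2 prevents the agent from meeting the constraint too late. It remains to show that he cannot meet it earlier, because his risk tolerance would then explode at a finite wealth level.

*Proof of Theorem 2.2:* For small $A$ we have $\beta>0$, and the roots of (2.3) are $\omega$ and $-b$, with $b=A^2r/(\gamma\omega)$. Thus (S3) holds by (2.4), and (S4) holds by the results of VZ.

Put $\theta=k/M$, and rescale so that $z=1+\theta W$. Both $b$ and $\theta$ tend to zero with $A$. We take $A<1$ so small that $\theta y_\omega<1$ and $\theta<p(y_\omega)$.

*Step 1: the lowest unconstrained interval.* Since $J$ lies between zero and Merton's value, $J(0+)=0$. All terms on the right of (2.1) are non-negative. Hence $\tilde u(J')\to0$ as $W\to0$, so $J'\to\infty$ and $c\to0$. The maximum in (2.1) is at least $\mu X^*J'/2$, so $X^*\to0$ and $s\to0$ as well.

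It follows that $(0,W^*)$ is a component of $U$, and $W^*<\infty$ by Theorem 2.1(ii). On this component (3.9) is an equality, so $D^2$ is non-increasing. Since $D(0+)=0$, we get $D\equiv0$. Therefore

$$s'=p(W/s),\qquad c=(1+b)(\omega W-s)\qquad\text{on }(0,W^*]. \tag{4.1}$$

Put $\eta^*=W^*/s(W^*)=W^*/(1+\theta W^*)$. Positivity of $c$ and Lemma 3.2 give $1/\omega<\eta^*\le y_\omega$. In particular $s'(W^*)\ge p(y_\omega)>\theta$, so $s>z$ immediately to the right of $W^*$.

*Step 2: $\eta^*\to y_\omega$.* Suppose instead that $\eta^*\to\eta_0\in[1/\omega,y_\omega)$ along a sequence $A\to0$. Then $W^*=\eta^*/(1-\theta\eta^*)\to\eta_0$.

Write $Q=1/s$ and $\tau=W-W^*$. As long as $s\ge z$, Lemma 3.1 gives

$$
\begin{aligned}
z^2Q'&=(c-\omega bW)Q-\omega+b+2\theta(1-zQ)+A(1-zQ)^2,\\
c'&=cQ .
\end{aligned}\tag{4.2}
$$

We regard (4.2) as a smooth system for $(Q,c)\in\mathbb R^2$, with initial values $Q=1/z(W^*)$ and $c$ given by (4.1). Along the sequence, the coefficients and initial values converge to those of

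$$Q_0'=c_0Q_0-\omega,\qquad c_0'=c_0Q_0,\qquad Q_0(0)=1,\qquad c_0(0)=\omega\eta_0-1\ge0 .$$

The pair $(R,H)$ solves the same two equations. Put $\Delta=R-Q_0$ and $\delta=\omega(y_\omega-\eta_0)>0$. Since $(c_0-Q_0)'=(H-R)'=\omega$, we have $H-c_0=\Delta+\delta$. Hence

$$\Delta'=(R+c_0)\Delta+\delta R,\qquad\Delta(0)=0 .$$

As $c_0\ge0$, it follows that $\Delta\ge0$ and $\Delta'>0$. Then $0\le c_0\le H$, and $c_0-Q_0$ is affine in $\tau$, so the solution exists for all $\tau\ge0$. Also $Q_0'=R'-\Delta'<0$. Since $R\to0$, there is $\tau_1$ with $Q_0(\tau_1)<0$.

By continuous dependence, for small $A$ in the sequence the solution of (4.2) exists on $[0,\tau_1]$, satisfies $(zQ)'<0$ there, and has $Q(\tau_1)<0$. In particular $zQ<1$ on $(0,\tau_1]$. The actual pair $(1/s,c)$ agrees with this solution until $s$ returns to $z$, and $zQ<1$ rules out such a return. Thus $1/s(W^*+\tau_1)<0$, a contradiction. This proves the first limit in the theorem.

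*Step 3: the envelope.* By Step 2, $W^*\to y_\omega$ and $s(W^*)\to1=\Psi_\omega(y_\omega)$. By (4.1) and Lemma 2.2(ii), $s$ and $\Psi_\omega$ solve the same differential equation. Continuous dependence on the terminal data gives $s\to\Psi_\omega$ locally uniformly on $(0,y_\omega)$.

Since $W_\xi=\xi/(1-\theta\xi)\to\xi$ and $z(W_\xi)\to1$, the second limit follows for $\xi<y_\omega$. For $\xi\ge y_\omega$ it is immediate from Theorem 2.1(ii). ■

VZ show that the constrained agent consumes at least Merton's amount $\lambda(A)W$ below $W^*$ (Proposition 4.5(iv)). The same constant $y_\omega$ limits this effect.

***Proposition 4.1:*** *Let $u$ be CRRA with $A\ne1$, assume (S3), and let $\bar X=k(W+\bar L)$ with $M>k>0$ and $\bar L>0$. On $(0,W^*]$,*

$$\frac{C^*(W)}{\lambda(A)W}\le\frac{\omega-1/y_\omega}{\omega-1}.$$

*For each $\omega>1$, the constant is best possible.*

*Proof:* By Lemmas C.2 and C.3 of VZ, $(0,W^*)$ is a bounded component of $U$, and $X^*$ and $C^*$ tend to $0$ with $W$. So (4.1) holds, as in Step 1. By (2.4), the ratio in question equals $(\omega-s/W)/(\omega-1)$. Lemma 3.2 gives the bound, and Theorem 2.2 shows that it is approached at $W^*$. ■

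## V. GENERAL UTILITY FUNCTIONS

For a general utility, let $X^\infty(W)$ be the agent's own optimal investment without the limit. It is natural to ask whether $X^\infty(W)$ can replace $MW$ in Theorem 2.1(i). It cannot, even with a smaller constant.

***Proposition 5.1:*** *Fix the market and $k,\bar L>0$. For every $\varepsilon>0$ there exist $\beta$, a utility satisfying (S1) with finite unconstrained value, and $W>0$, such that*

$$X^*(W)<\varepsilon\min\{X^\infty(W),\,k(W+\bar L)\}.$$

*Proof:* See Appendix C. ■

The utility in the example has a small component with very low risk aversion. Unlimited leverage makes this component dominate the portfolio, while under the borrowing limit it is negligible.

## VI. APPLICATION TO THE GROWTH PROBLEM

Section VI of VZ considers an economy with one riskless and one risky technology, neither of which can be operated at a negative level. Utility is CRRA in consumption above a subsistence level $\bar C>0$, and $r>0$. In terms of wealth net of $\bar W=\bar C/r$, this is our model with $k=1$ and $\bar L=\bar W$.

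VZ observe that the myopic rule overpredicts the expected return on capital, $r+\mu X/W$. Under (S3), their upper bound and Theorem 2.1 give

$$\kappa_\omega\le\frac{X^*}{\min\{W,\ M(W-\bar W)\}}\le1 .$$

Hence the myopic rule overstates the expected *excess* return on capital by a factor of at most $1/\kappa_1\approx1.395$. By Corollary 2.1, no smaller factor is valid for all preferences. If $A\ge2$, the factor is at most $1/\kappa_2\approx1.146$.

## VII. CONCLUDING REMARKS

For the CRRA agent of VZ, the optimal investment lies between $\kappa_\omega X^m$ and $X^m$, and the lower constant is exact for each $\omega$. The anticipation effect can therefore approach 28.3 percent of the myopic holding. It fades quickly with risk aversion, since Lemmas 2.1 and 2.2 and the inequality $\omega>A$ give

$$\frac{X^m}{X^*}<1+\frac{2}{A(A+1)} .$$

The agents who approach the bound are nearly risk neutral and very impatient. We have not determined the best constant when $A$ and $\omega$ are both fixed. The full envelope is proved for affine limits only, and our arguments do not cover the finite horizon problem.

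## APPENDIX A: The Normal Hazard Rate and the Envelope

The inequalities $m'<0$ and $h''>0$ are classical (Sampford (1953)). We include their short proofs.

*Proof of Lemma 2.1:* Differentiation gives $h'=hm$. For a standard normal variable $Z$,

$$m(x)=E[Z-x\mid Z>x]>0,\qquad m'(x)=hm-1=-\operatorname{Var}(Z\mid Z>x)<0 .$$

Also $m>-x$, and $m<1/h<1/x$ for $x>0$. This gives the limits of $m$.

Put $g=m'+m^2=h''/h$. Then

$$g'=(h+2m)g-2m^3,\qquad g''=(h+2m)g'+g+3m'(m'-m^2). \tag{A.1}$$

If $g\le0$ at some point, the first equation makes $g$ negative and decreasing afterwards. Since $m'<g$, this contradicts $m>0$. Thus $0<g<m^2$. In particular $-m^2<m'<0$, so $hm\to1$. This proves (i).

By the second equation, $g''>(h+2m)g'$. If $g'\ge0$ at some point, $g$ would increase from there on, contradicting $0<g<m^2\to0$. Hence $g'<0$, and the first equation gives

$$g<\frac{2m^4}{hm+2m^2}=\frac{2m^4}{1+g+m^2}<\frac{2m^4}{1+m^2}.$$

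At $x_\omega$ we have $m^2=1/\omega$ and $y_\omega=2m^2+x_\omega m=1+g(x_\omega)$. Since $x_\omega$ is continuous and increasing in $\omega$, part (ii) follows. ■

*Proof of Lemma 2.2:* The map $\eta\mapsto\xi=\eta G(\eta)$ is an increasing bijection from $(1,\infty)$ onto $(0,\infty)$ that fixes $y_\omega$. Along it, $\Psi_\omega(\xi)/\xi=1/\eta$. This gives (i).

For $\eta\le y_\omega$, equation (2.5) gives $\Psi_\omega'=f/(1+\eta f)=p(\eta)$, which is (ii).

The function $\psi\mapsto\psi-G(\xi/\psi)$ is strictly increasing and vanishes at $\Psi_\omega(\xi)$. This gives (iii).

Both $y_\omega$ and the positive integrand $f$ are continuous and decreasing in $\omega$. So $G(\eta)$ is continuous and non-decreasing in $\omega$ for each $\eta$. The zero of $\psi-G(\xi/\psi)$ inherits both properties, which is (iv). ■

## APPENDIX B: Proof of Lemma 3.1

Suppose that $J''(W_0)=0$. Since $J'>0$, the maximum in (2.1) is attained at $X=\bar X$ near $W_0$. There,

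$$w:=-\tfrac12\sigma^2\bar X^2J''=(rW+\mu\bar X)J'+\tilde u(J')-\beta J .$$

Thus $w$ is locally Lipschitz, $w\ge0$ and $w(W_0)=0$. Since $\tilde u'(J')=-C^*$, almost everywhere

$$w'+\frac{2(rW+\mu\bar X-C^*)}{\sigma^2\bar X^2}\,w=nJ',\qquad n:=r+\mu\bar X'-\beta .$$

Take $\bar X'$ to be the right derivative, so that $n$ is non-increasing. If $n>0$ somewhere to the right of $W_0$, then $n>0$ to the left of $W_0$. An integrating factor then gives $w<0$ just to the left of $W_0$, which is impossible. Otherwise $n\le0$ to the right of $W_0$. Then $w\le0$, and hence $w=0$, on an interval, which contradicts strict concavity. So $J''<0$, and $s$ is positive and continuous.

Define $F(s,z)=s-\big((s-z)^+\big)^2/s$. This function is $C^1$ on $(0,\infty)^2$, with

$$F_s=\rho^2>0,\qquad F_z=2(1-\rho),\qquad F/s=1-(1-\rho)^2 .$$

Carrying out the maximization in (2.1) gives

$$\beta J=\left[\frac\gamma AF(s,z)+rW\right]J'+\tilde u(J'). \tag{B.1}$$

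Hence $W\mapsto F(s(W),z(W))$ is $C^1$. By the implicit function theorem, $s$ is locally a $C^1$ function of this quantity and of $z$. On $U$ we simply have $F=s$. This proves the regularity claims.

Differentiate (B.1), use $J''=-AJ'/s$, and multiply by $A/(\gamma J')$. We obtain

$$\rho^2s'+2(1-\rho)z'=\frac A\gamma(\beta-r)+A\big[1-(1-\rho)^2\big]+\frac{A^2rW/\gamma-c}{s}.$$

Since $\omega-b=A(\beta+\gamma-r)/\gamma$ and $\omega b=A^2r/\gamma$, this is (3.1).

Finally, differentiating $u'(C^*)=J'$ and using (S1) gives

$$\frac{c'}{c}=\frac As\cdot\frac{u'(C^*)}{-C^*u''(C^*)}\ge\frac1s .\qquad■$$

## APPENDIX C: Proof of Proposition 5.1

Let $\nu$ be the positive root of $\gamma\nu^2-(\beta+\gamma-r)\nu-r=0$. For risk aversion $a$, the positive root of (2.3) is $a\nu$. By (2.4), $\lambda(a)$ therefore has the sign of $a-1/\nu$. Since $\nu\to\infty$ as $\beta\to\infty$, we can fix $\beta>r+k\mu$ with $\nu>\max\{2,2/\varepsilon\}$. Fix also $W>0$ with $\nu\mu W/\sigma^2<k\bar L$.

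Choose $a_n\downarrow1/\nu$ with $a_n<1/2$, and put $\delta_n=\sqrt{\lambda(a_n)}$, so that $\delta_n\to0$. Define

$$u_n(C)=\max_{\substack{C_1+C_2=C\\C_1,C_2\ge0}}\left[2\sqrt{C_1}+\delta_n^{a_n}\frac{C_2^{1-a_n}}{1-a_n}\right].$$

The inverse of $u_n'$ is $q\mapsto q^{-2}+\delta_nq^{-1/a_n}$. So $u_n$ satisfies (S1) with $A=1/2$.

*Without the limit.* The market is complete, so the problem splits into two Merton problems, and its value is finite. At marginal value $q$, their initial endowments are

$$W_1=\frac{q^{-2}}{\lambda(1/2)},\qquad W_2=\frac{\delta_nq^{-1/a_n}}{\lambda(a_n)},\qquad W_1+W_2=W .$$

The investment is $X_n^\infty(W)=(\mu/\sigma^2)(2W_1+W_2/a_n)$; see also Karatzas et al. (1986). Since $\delta_n/\lambda(a_n)\to\infty$ and $W$ is fixed, we have $q\to\infty$ and $W_1\to0$. Therefore

$$X_n^\infty(W)\to\nu\mu W/\sigma^2<k\bar L .$$

*With the limit.* Since $\beta>r+k\mu$, the process

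$$e^{-\beta t}(W_t+\bar L)+\int_0^te^{-\beta v}C_v\,dv$$

is a non-negative local supermartingale under every admissible policy. Hence $E\int_0^\infty e^{-\beta t}C_t\,dt\le W_0+\bar L$, where $W_0$ is initial wealth. Also

$$0\le u_n(C)-2\sqrt C\le2\delta_n^{a_n}(1+C).$$

It follows that the value functions $J_n$ converge pointwise to the value function $J$ for the utility $2\sqrt C$. These functions are concave and differentiable, so $J_n'\to J'$.

The conjugates $\tilde u_n$ converge locally uniformly, so (B.1) gives $F(s_n,z)\to F(s,z)$. Since $F$ is strictly increasing in its first argument, $s_n\to s$ and $X_n^*(W)\to X^*(W)$. Finally, $X^*(W)\le2\mu W/\sigma^2$. This is Proposition 4.3 of VZ if $2\mu/\sigma^2>k$, and Merton's solution otherwise. Thus

$$\lim_{n\to\infty}\frac{X_n^*(W)}{\min\{X_n^\infty(W),\,k(W+\bar L)\}}\le\frac2\nu<\varepsilon .\qquad■$$
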